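\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\newenvironment{proofof}[1]{\noindent{\bf Proof of #1:}}{\quad\hfill$\Box$\vspace{2ex}}
\def\bZ{\mathbb Z}
\def\bR{\mathbb R}
\def\bC{\mathbb C}
\def\cB{{\cal B}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{\bf An Optimal Convergence Rate for Localized Lattice Sampling of Functions Bandlimited to a Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately a square integrable function on $\bR^d$ with spectrum in a ball of radius $\delta$ can be recovered at a point from its samples within distance $R$ of that point. For every dimension $d$ and every lattice with Nyquist radius $\rho\ge\delta$, we prove that the least worst-case error over all methods has the exact order
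$$
R^{-\frac{d+1}{4}}e^{-\gamma R},\qquad \gamma=\frac{2\rho}{\pi}\log\cot\frac{\pi\delta}{4\rho},
$$
as $R\to\infty$. This order is attained by a linear formula that is stable, in the sense that its weights are bounded in $\ell^2$. The case $d=1$ of this order is a recent theorem of Huang and Zhang. For an arbitrary separated set with Nyquist radius $\rho>\delta$, we show that the best exponent of stable formulas lies between $\gamma$ and $2\gamma$. It follows that, at a given sampling density and any bandwidth that some lattice oversamples, the fastest lattices are the duals of the densest lattice sphere packings, and that for $d\ge2$ simple quasicrystals give exponentially smaller errors than every lattice.
\end{abstract}

\section{Introduction}

A function with bandwidth $0<\delta<\pi$ can be reconstructed on $(0,1)$ from its samples at $-n+1,\dots,n$ with an exponentially small error, by multiplying the terms of the Shannon series by a window. The Gaussian window \cite{Wei98,Qian} gives the error $O(n^{-1/2}e^{-(\pi-\delta)n/2})$ \cite{LinZhang17}. Lin \cite{Lin} proved a lower bound for this series with the same exponential factor, for a range of bandwidths below $\pi/2$. The sinh-type window doubles the exponent \cite{KPT}. Behind these results on particular windows lies the question, studied by Micchelli, Xu and Zhang \cite{Micchelli}, of the best rate that any method can have. Huang and Zhang \cite{HuangZhang} recently answered it: the least worst-case error is of the order
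\begin{equation}\label{HZ}
\frac{1}{\sqrt n}\Big(\tan\frac\delta4\Big)^{2n+\frac12}.
\end{equation}
Windows have also been used to obtain exponential convergence on special nonuniform sequences on the line \cite{YangZhang,Jiang}.

In several variables, exponential upper bounds are known for functions bandlimited to a cube and sampled on a cube in $\bZ^d$ \cite{ChenZhang,LinZhang17}. For point samples that problem is a tensor product of univariate ones. The standard model of an isotropic signal has its spectrum in a ball instead, and then the cubic lattice is not the most economical. Petersen and Middleton \cite{Petersen} showed that all the samples on a lattice determine such a function exactly when the translates of the ball by the dual lattice do not overlap. Their theorem gives no rate for finitely many samples, and a general lattice has no product structure from which a rate could be derived. The purpose of this paper is to find the optimal rate for all lattices in all dimensions, and to compare it with the rates of irregular sets.

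Let $B(t,R)$ be the closed Euclidean ball in $\bR^d$ with center $t$ and radius $R$. We use the Fourier transform $\hat f(\xi):=(2\pi)^{-d/2}\int f(x)e^{-ix\cdot\xi}dx$ and the {\it Paley-Wiener space}
$$
\cB_\delta:=\big\{f\in L^2(\bR^d)\cap C(\bR^d):\supp\hat f\subseteq B(0,\delta)\big\}
$$
with the $L^2$ norm $\|f\|$. All sampling sets $X\subset\bR^d$ are {\it separated}, that is, the distances between their points have a positive lower bound. Put $X_{t,R}:=X\cap B(t,R)$. The {\it optimal error} at $t$ is
$$
E_{\delta,R}(X,t):=\inf_{\cal A}\ \sup_{f\in\cB_\delta,\ \|f\|\le1}\big|f(t)-{\cal A}(f|_{X_{t,R}})\big|,
$$
where ${\cal A}$ runs over all maps, linear or not. A linear formula with weights $c=(c_x:x\in X_{t,R})$ has the error
$$
e(c):=\sup_{f\in\cB_\delta,\ \|f\|\le1}\Big|f(t)-\sum_{x\in X_{t,R}}c_xf(x)\Big|.
$$
The Euclidean norm $|c|$ is the factor by which the formula amplifies white noise in the samples. Our upper bounds are attained by the {\it regularized weights}
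\begin{equation}\label{weights}
c^\eta:=\Big(\big[K(x-y)\big]_{x,y\in X_{t,R}}+\eta^2I\Big)^{-1}\big[K(x-t)\big]_{x\in X_{t,R}},\qquad K(x):=\frac1{(2\pi)^d}\int_{B(0,\delta)}e^{ix\cdot\xi}d\xi,
\end{equation}
with a suitable $\eta>0$.

Let $\Lambda\subset\bR^d$ be a lattice of full rank, with covolume $|\Lambda|$. Its dual lattice and its {\it Nyquist radius} are
$$
\Lambda^*:=\{k\in\bR^d:k\cdot\lambda\in2\pi\bZ\mbox{ for all }\lambda\in\Lambda\},\qquad \rho(\Lambda):=\frac12\min_{0\ne k\in\Lambda^*}|k|.
$$
After a dilation we may assume $\rho(\Lambda)=\pi$, as is the case for $\bZ^d$. Our first result is a lower bound for all methods.

\begin{theorem}\label{lower}
Let $d\ge1$ and $0<\delta_0\le\delta\le\pi$. Let $\Lambda\subset\bR^d$ be a lattice with $\rho(\Lambda)=\pi$, and let $k$ be a shortest nonzero vector of $\Lambda^*$. There is $c_0>0$, depending only on $d$ and $\delta_0$, such that
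$$
E_{\delta,R}(\Lambda,t)\ge c_0\Big|\sin\frac{k\cdot t}{2}\Big|\,R^{-\frac{d+1}4}\Big(\tan\frac\delta4\Big)^{2R},\qquad t\in\bR^d,\ R\ge\frac4{\delta_0}.
$$
The same bound holds for methods that use all the samples in the slab $|k\cdot(x-t)|\le2\pi R$.
\end{theorem}

The second result is the matching upper bound.

\begin{theorem}\label{upper}
Let $d\ge1$, $0<\delta_0\le\delta\le\pi$, and let $X=\Lambda\subset\bR^d$ be a lattice with $\rho(\Lambda)=\pi$. There are constants $C$ and $R_0$, depending only on $\Lambda$ and $\delta_0$, such that for all $t\in\bR^d$ and $R\ge R_0$ the weights (\ref{weights}) with $\eta:=R^{-(d+1)/4}(\tan\frac\delta4)^{2R}$ satisfy
$$
e(c^\eta)\le C\,R^{-\frac{d+1}4}\Big(\tan\frac\delta4\Big)^{2R}\quad\mbox{and}\quad|c^\eta|\le C.
$$
\end{theorem}

To remove the normalization, define
\begin{equation}\label{gamma}
\gamma(\delta,\rho):=\frac{2\rho}\pi\log\cot\frac{\pi\delta}{4\rho},\qquad0<\delta\le\rho.
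\end{equation}
The dilation $x\mapsto\rho x/\pi$ turns the two theorems into the following statement.

\begin{corollary}\label{exact}
Let $\Lambda\subset\bR^d$ be any lattice and $0<\delta\le\rho(\Lambda)$. Then
$$
\sup_{t\in\bR^d}E_{\delta,R}(\Lambda,t)\asymp R^{-\frac{d+1}4}e^{-\gamma(\delta,\rho(\Lambda))R},\qquad R\to\infty.
$$
The same order holds for $E_{\delta,R}(\Lambda,t)$ at each fixed $t$ outside a discrete family of parallel hyperplanes.
\end{corollary}

A few comments are in order. First, the order depends on the lattice only through its dimension and the length of a shortest dual vector, and the dimension enters only the algebraic factor. Second, the infinitely many samples in the slab of Theorem \ref{lower} improve on those in the inscribed ball by at most a constant factor. Third, for $d=1$ and $R=n$ we recover the order (\ref{HZ}), with a different proof. Our constants are uniform up to the critical bandwidth, but unlike those of \cite{HuangZhang} they are not uniform as $\delta\to0$. Finally, the bound on $|c^\eta|$ concerns noise in the samples. The matrix in (\ref{weights}) is ill-conditioned, so the weights themselves should be computed in high precision.

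We next turn to irregular sets. A separated set $X$ is a {\it set of stable sampling} for $\cB_\sigma$ if there are $A,B>0$ such that
\begin{equation}\label{frame}
A\|f\|^2\le\sum_{x\in X}|f(x)|^2\le B\|f\|^2,\qquad f\in\cB_\sigma.
\end{equation}
This condition alone gives the exponential factor of Theorem \ref{upper}.

\begin{theorem}\label{irregular}
Let $X\subset\bR^d$ satisfy (\ref{frame}) with $\sigma=\pi$, and let $0<\delta<\pi$. There are constants $\alpha$, $C$ and $R_0$, depending only on $d,\delta,A,B$, such that for all $t\in\bR^d$ and $R\ge R_0$ the weights (\ref{weights}) with $\eta:=R^\alpha(\tan\frac\delta4)^{2R}$ satisfy $e(c^\eta)\le C\eta$ and $|c^\eta|\le C$.
\end{theorem}

There is also a converse. Let the Nyquist radius $\rho(X)$ be the supremum of all $\sigma$ for which $X$ is a set of stable sampling for $\cB_\sigma$. For lattices this agrees with the earlier definition \cite{Petersen}. Let the {\it stable exponent} $\beta(X,\delta)$ be the supremum of all $\beta$ with the following property: there is $C$ such that for all $t\in\bR^d$ and $R\ge C$, some weights $c$ on $X_{t,R}$ satisfy
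\begin{equation}\label{stable}
|c|\le C\quad\mbox{and}\quad e(c)\le Ce^{-\beta R}.
\end{equation}

\begin{theorem}\label{twosided}
Let $X\subset\bR^d$ be separated and $0<\delta<\rho:=\rho(X)$. Then
$$
\gamma(\delta,\rho)\le\beta(X,\delta)\le\int_\delta^\rho\sqrt{\frac{\rho^2-s^2}{s^2-\delta^2}}\,ds<2\gamma(\delta,\rho).
$$
The first inequality is an equality for every lattice.
\end{theorem}

We can now compare sets of the same density. We say that $X$ has density one if $\#X_{t,R}/{\rm vol}\,B(t,R)\to1$ uniformly in $t$ as $R\to\infty$. Define $\rho_d$ by ${\rm vol}\,B(0,\rho_d)=(2\pi)^d$. By Landau's theorem \cite{Landau}, every separated set of density one has $\rho(X)\le\rho_d$. Matei and Meyer \cite{MateiMeyer} proved that a {\it simple quasicrystal} of density one (a cut-and-project set whose window is an interval) is a set of stable sampling for every compact spectrum of measure less than $(2\pi)^d$. Hence it has $\rho(X)=\rho_d$. Let $\Delta_d$ be the largest density of a lattice sphere packing in $\bR^d$, so that $\Delta_d<1$ for $d\ge2$.

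\begin{corollary}\label{design}
Let $0<\delta<\Delta_d^{1/d}\rho_d$, and consider separated sets of density one whose Nyquist radius exceeds $\delta$.
\begin{enumerate}
\item[(i)] Among such lattices, $\beta(\Lambda,\delta)$ is largest exactly when $\Lambda^*$ gives a densest lattice sphere packing.
\item[(ii)] If $d\ge2$ and $X$ is a simple quasicrystal of density one, then $\beta(X,\delta)>\Delta_d^{-1/d}\beta(\Lambda,\delta)$ for every such lattice $\Lambda$, and $\beta(X,\delta)>\frac12\beta(X',\delta)$ for every such set $X'$.
\end{enumerate}
\end{corollary}

In particular, to reach a given small error from the samples in a ball, a lattice needs asymptotically at least $1/\Delta_d$ times as many samples as a simple quasicrystal of the same density. This remains true however strongly the function is oversampled. We do not determine the exact exponent of a quasicrystal.

The upper bounds are proved by multiplying $f$ by a radial bandlimited window. The window is exponentially large at the center, and is at most one on the outer spheres of a Gauss--Bessel quadrature. We then evaluate one quadratic form in two ways, on the spheres and on the sampling set. Several ingredients come from elsewhere. A radial multiplier that vanishes on concentric spheres outside a ball was used by Glazyrin, Karasev and Polyanskii \cite{GKP} in their plank theorem for polynomials. Summing over a lattice a bandlimited function that changes sign on a sphere is the idea of Yudin's bound for the covering radius. That bound, and the use of Gauss--Bessel quadrature for such functions, are described in \cite{GIT}. The proof of Theorem \ref{irregular} uses a product of Newman's type \cite{Newman}.

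Section 2 contains the proofs for lattices, and Section 3 those for irregular sets. In Section 4 we evaluate the exponents for some standard sampling sets.

\section{Proof of Theorems \ref{lower} and \ref{upper}}

Write $q(\theta):=\tan(\theta/4)$. For $0<\delta_1\le\delta_2\le\pi$ we have
\begin{equation}\label{integral}
\int_{\delta_1}^{\delta_2}\frac{d\theta}{\sin(\theta/2)}=2\log\frac{q(\delta_2)}{q(\delta_1)},
\end{equation}
and therefore
\begin{equation}\label{slack}
q(\delta_2)^{2R}\le q(\delta_1)^{2R}\exp\frac{R(\delta_2-\delta_1)}{\sin(\delta_1/2)}.
\end{equation}
Thus a change of the bandwidth by $O(1/R)$ costs only a constant factor.

The test function for the lower bound and the window for the upper bound both come from the equation
\begin{equation}\label{ode}
-y''+V_a(\theta)y=x^2y,\qquad V_a(\theta):=\frac{a(a-\frac12)}{\sin^2(\theta/2)},\qquad0<\theta\le\pi,
\end{equation}
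where $a>1$. In both cases we regard $y'(\delta)$ as a function of the parameter $x$. The substitution $y=\sin^{2a}(\theta/2)P(\cos(\theta/2))$ turns (\ref{ode}) into Gegenbauer's equation (\cite{Szego}, Section 4.7)
\begin{equation}\label{gegenbauer}
(1-z^2)P''-(4a+1)zP'+4(x^2-a^2)P=0.
\end{equation}
Since $V_a$ is decreasing, for real $x$ every real solution of (\ref{ode}) satisfies the Sonin-type inequality
\begin{equation}\label{sonin}
L'=-V_a'\,y^2\ge0,\qquad\mbox{where }L:=(y')^2+(x^2-V_a)y^2.
\end{equation}

We begin with the lower bound, which needs one lemma.

\begin{lemma}\label{test}
Let $n\ge1$ be an integer and $0<\delta\le\pi$. There is an entire function $g$ of exponential type at most $\delta$ such that $|g|\le1$ on $\bR$, $g$ vanishes at $\pm\frac12,\pm\frac32,\dots,\pm(n-\frac12)$, and
$$
|g(x)|\ge|\cos\pi x|\,q(\delta)^{2n+\frac12},\qquad|x|\le\tfrac12.
$$
\end{lemma}

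\begin{proof}
Let $T(z):=\cos(2x\arccos z)$, which is analytic near $(-1,1]$. Differentiating Chebyshev's equation $j$ times gives
\begin{equation}\label{cheb}
(1-z^2)T^{(j+2)}-(2j+1)zT^{(j+1)}+(4x^2-j^2)T^{(j)}=0.
\end{equation}
For $j=2n+1$ this is (\ref{gegenbauer}) with $a=n+\frac12$. Hence
$$
y(\theta):=\frac{2(-1)^n\sin^{2n+1}(\theta/2)\,T^{(2n+1)}(\cos(\theta/2))}{\prod_{j=0}^n(4x^2-4j^2)}
$$
solves (\ref{ode}) with $V:=V_{n+1/2}$. The numerator is even and entire in $x$. It vanishes when $2x$ is an integer with $|2x|\le2n$, because $T$ is then a polynomial of degree at most $2n$. So $y$ is entire in $x$ and vanishes for $x=\pm\frac12,\dots,\pm(n-\frac12)$. Also $y=O(\theta^3)$ and $y'=O(\theta^2)$ as $\theta\to0$.

Put $g(x):=y'(\delta)$. This entire function is a combination of $\cos\delta x$ and $\sin\delta x$ with coefficients rational in $x$, so its type is at most $\delta$. From $T(0)=\cos\pi x$, $T'(0)=2x\sin\pi x$ and (\ref{cheb}) at $z=0$ we get
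$$
y'(\pi)=\cos\pi x,\qquad y(\pi)=\Pi_n(x)\sin\pi x,\qquad\Pi_n(x):=\frac1x\prod_{j=1}^n\frac{x^2-(j-\frac12)^2}{x^2-j^2}.
$$
Let $x$ be real and $A_n:=(x^2-n(n+\frac12))\Pi_n(x)^2$. We claim that $A_n\le1$ if $x^2\ge n(n+\frac12)=V(\pi)$. Indeed, with $Z:=x^2-n^2>0$ and $m:=n-\frac14$,
$$
\frac{A_n}{A_{n-1}}=\frac{(Z-\frac n2)(Z+m)^2}{Z^2(Z+\frac{3n-1}2)}=1-\frac{\frac14mZ+\frac12nm^2}{Z^2(Z+\frac{3n-1}2)}\le1,
$$
and the claim follows by induction from $A_0=1$. Thus $L(\pi)=\cos^2\pi x+A_n\sin^2\pi x\le1$ for these $x$.

Let $\theta_*$ be the largest $\theta\in(0,\pi]$ with $V(\theta)\ge x^2$. If $x^2\ge V(\pi)$, then $(y')^2\le L\le1$ on $[\theta_*,\pi]$ by (\ref{sonin}). Otherwise $\theta_*=\pi$ and $|y'(\theta_*)|=|\cos\pi x|\le1$. On $(0,\theta_*]$ we have $(yy')'=(y')^2+(V-x^2)y^2\ge0$, so $yy'\ge0$ and
\begin{equation}\label{derivative}
\big((y')^2\big)'=2(V-x^2)yy'\ge0.
\end{equation}
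It follows that $|y'|\le1$ on $(0,\pi]$, and in particular $|g(x)|\le1$.

Finally let $|x|\le\frac12$, so that $\theta_*=\pi$. Since $L(0+)=0$, (\ref{sonin}) gives $\sqrt{V-x^2}\,|y|\le|y'|$. By (\ref{derivative}), $((y')^2)'\le2\sqrt V(y')^2$. As $\sqrt V\le(n+\frac14)/\sin(\theta/2)$, Gronwall's inequality and (\ref{integral}) yield $|y'(\pi)|\le|y'(\delta)|\,q(\delta)^{-2n-1/2}$.
\end{proof}

\begin{proofof}{Theorem \ref{lower}}
Choose orthonormal coordinates with $k=(2\pi,0,\dots,0)$. Then $\lambda_1\in\bZ$ for all $\lambda\in\Lambda$. Write $t_1=m+\frac12+s$ with $m\in\bZ$ and $|s|\le\frac12$, so that $|\cos\pi s|=|\sin(k\cdot t/2)|$. Let $g$ be given by Lemma \ref{test} with $n:=\lceil R\rceil+1$ and with the bandwidth $\delta_1:=\delta-2/R\ge\delta_0/2$. Let $\hat h$ be the characteristic function of
$$
Q:=\big\{\xi\in\bR^d:|\xi_1|\le1/R,\ \xi_2^2+\dots+\xi_d^2\le\delta_0/R\big\},
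$$
divided by $({\rm vol}\,Q)^{1/2}$. Then $\|h\|=1$, and $h(0)=(2\pi)^{-d/2}({\rm vol}\,Q)^{1/2}$ is a constant multiple of $R^{-(d+1)/4}$. Define
$$
f_0(x):=g\big(x_1-m-\tfrac12\big)\,h(x-t).
$$
We have $\|f_0\|\le1$. On the spectrum of $f_0$ we have $|\xi|^2\le(\delta-1/R)^2+\delta_0/R\le\delta^2$, so $f_0\in\cB_\delta$.

If $\lambda\in\Lambda$ and $|\lambda_1-t_1|\le R$, then $\lambda_1-m-\frac12$ lies in $\bZ+\frac12$ and has modulus at most $n-\frac12$. Thus $f_0(\lambda)=0$. The functions $f_0$ and $-f_0$ therefore have the same samples in the slab, and every method errs by at least $|f_0(t)|$ on one of them. By Lemma \ref{test},
$$
|f_0(t)|\ge h(0)\,|\cos\pi s|\,q(\delta_0/2)^{9/2}\,q(\delta_1)^{2R}.
$$
By (\ref{slack}), $q(\delta_1)^{2R}\ge e^{-2/\sin(\delta_0/4)}q(\delta)^{2R}$. This proves the theorem.
\end{proofof}

For the upper bound we need two known facts. The first concerns radial multipliers. Let $w$ be an even entire function of exponential type at most $\tau$ that is bounded on $\bR$. Then $w(\sqrt{z\cdot z})$ is entire on $\bC^d$, and $|\im\sqrt{z\cdot z}|\le|\im z|$. By the Paley--Wiener theorem, multiplication by $w(|x|)$ maps $\cB_\delta$ into $\cB_{\delta+\tau}$.

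The second fact is the Gauss--Bessel quadrature \cite{Frappier,Grozev}, in the form given in \cite[Lemma 2.1]{GIT}. Let $\pi r_1<\pi r_2<\cdots$ be the positive zeros of the Bessel function $J_{d/2-1}$. We call the $r_j$ {\it nodes}. There are weights $\mu_j>0$ such that
$$
\int_0^\infty u(r)r^{d-1}dr=\sum_{j\ge1}\mu_ju(r_j)
$$
for every even entire $u$ of exponential type at most $2\pi$ for which the integral converges absolutely. If $F,G\in\cB_\pi$, the spherical mean of $F\overline G$ is such a function. Hence there is a positive measure $\nu$, carried by the spheres $|x|=r_j$, such that
\begin{equation}\label{spheres}
\int_{\bR^d}F\overline G\,dx=\int F\overline G\,d\nu,\qquad F,G\in\cB_\pi.
\end{equation}
By the asymptotics of Bessel zeros, $b_0:=\sup_j|r_j-j|$ is finite. Put $b:=2b_0+2$, which depends only on $d$.

We now construct the window.

\begin{lemma}\label{window}
Let $0<\delta<\pi$ and $R\ge4b$. There is an even entire function $w$ of exponential type at most $\pi-\delta$, real and bounded on $\bR$, such that
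\begin{enumerate}
\item[(i)] $w(0)\ge\frac12q(\delta)^{-2(R-b)}$;
\item[(ii)] $|w(r)|\le w(0)$ for $0\le r\le R$;
\item[(iii)] $|w(r_j)|\le1$ for every node $r_j>R-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a:=R-b+\frac12$, $V:=V_a$ and $\ell:=\sqrt{V(\delta)}$. Note that $\sqrt V\ge(R-b)/\sin(\theta/2)$. Let $s_0<s_1<\cdots$ be the nodes greater than $R-1$. Then
\begin{equation}\label{nodes}
s_j\ge R-1+j-2b_0=a+j+\tfrac12.
\end{equation}
Let $y$ solve (\ref{ode}) with $y(\pi)=0$ and $y'(\pi)=1$, and put $v(x):=y'(\delta)$. By regular Sturm--Liouville theory, $v$ is even and entire of exponential type at most $\pi-\delta$. Its zeros $\pm z_j$ are simple, and $z_0^2<z_1^2<\cdots$ are the eigenvalues of (\ref{ode}) on $[\delta,\pi]$ with $y'(\delta)=y(\pi)=0$. They satisfy
\begin{equation}\label{firstzero}
z_j^2\ge\min V\ge(R-b)^2\ge R^2/2.
\end{equation}
We take $z_j>0$. As a function of $x^2$, $v$ has order at most $\frac12$, so Hadamard's theorem gives $v(x)=v(0)\prod_{j\ge0}(1-x^2/z_j^2)$.

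For real $x$, (\ref{sonin}) gives $L\le L(\pi)=1$. In particular,
\begin{equation}\label{vbound}
|v(x)|\le1,\qquad x\ge\ell.
\end{equation}
For $x=0$ we have $y<0$ and $y'>1$ on $[\delta,\pi)$. There $L\le1$ implies $-y''=V|y|\ge\sqrt V\sqrt{(y')^2-1}$. Integrating and using (\ref{integral}), we obtain
\begin{equation}\label{vzero}
v(0)\ge\cosh\int_\delta^\pi\sqrt V\,d\theta\ge\tfrac12q(\delta)^{-2(R-b)}.
\end{equation}

The main step is to show that
\begin{equation}\label{bracket}
z_j\le s_j\quad\mbox{whenever }s_j\le\ell.
\end{equation}
Let $C^{(2a)}_m$ be the Gegenbauer polynomials. By (\ref{gegenbauer}), the function
$$
u_i(\theta):=\sin^{2a}(\theta/2)\,C^{(2a)}_{2i+1}(\cos(\theta/2))
$$
solves (\ref{ode}) with $x=a+i+\frac12$. It vanishes at $\pi$ and is $O(\theta^{2a})$ at $0$, so the $u_i$ are orthogonal on $(0,\pi)$. By integration by parts and (\ref{nodes}), every real linear combination $u$ of $u_0,\dots,u_j$ satisfies
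$$
\int_0^\pi\big[(u')^2+(V-s_j^2)u^2\big]d\theta\le0.
$$
If $s_j\le\ell$, the integrand is nonnegative on $(0,\delta)$, so the integral over $(\delta,\pi)$ is also at most $0$. The restrictions of these $u$ to $[\delta,\pi]$ form a space of dimension $j+1$. They vanish at $\pi$, and the Neumann condition at $\delta$ puts no constraint on trial functions. The min-max principle now gives (\ref{bracket}).

We move the first zeros of $v$ outward to the nodes, by defining
$$
w(x):=v(0)\prod_{s_j\le\ell}\Big(1-\frac{x^2}{s_j^2}\Big)\prod_{s_j>\ell}\Big(1-\frac{x^2}{z_j^2}\Big).
$$
Only finitely many factors have changed, so $w$ has the same type as $v$. If $s_j\le\ell\le x$, then $0\le x^2/s_j^2-1\le x^2/z_j^2-1$ by (\ref{bracket}). Hence $|w|\le|v|\le1$ on $[\ell,\infty)$ by (\ref{vbound}). Since $w(s_j)=0$ for $s_j\le\ell$, this proves (iii) and the boundedness of $w$. Statement (i) is (\ref{vzero}). For (ii), note that by (\ref{firstzero}) and (\ref{bracket}) every factor of the two products has modulus at most one on $[0,R]$.
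\end{proof}

The next lemma treats the critical bandwidth and is the source of the factor $R^{-(d+1)/4}$. We write
$$
[f]_{t,R}:=\Big(\sum_{x\in X_{t,R}}|f(x)|^2\Big)^{1/2},\qquad[f]_R:=[f]_{0,R}.
$$

\begin{lemma}\label{critical}
Let $X$ be a translate of a lattice $\Lambda$ with $\rho(\Lambda)=\pi$. There is $C$, depending only on $\Lambda$, such that
$$
|F(0)|\le C\big(R^{-\frac{d+1}4}\|F\|+[F]_R\big),\qquad F\in\cB_\pi,\ R\ge1.
$$
\end{lemma}

\begin{proof}
We construct a cutoff that separates $B(0,\pi)$ from its translates by $\Lambda^*$, except near the points of tangency. Fix $\chi_0\in C_c^\infty(\bR^d)$ with values in $[0,1]$, equal to $1$ on $B(0,\pi)$ and to $0$ on all $B(k,\pi)$ with $k\in\Lambda^*$, $|k|>2\pi$. Fix a smooth $\psi:\bR\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For each of the finitely many $k\in\Lambda^*$ with $|k|=2\pi$, write $\xi=(\pi-u)\frac k{2\pi}+\zeta$ with $\zeta\perp k$, and put
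$$
\chi_k(\xi):=\psi\Big(\frac{4\pi u}{\varrho}\Big),\qquad\varrho:=|\zeta|^2+\frac1R.
$$
Let $\chi:=\chi_0\prod_{|k|=2\pi}\chi_k$. Since $u\le0$ on $B(k,\pi)$ when $|k|=2\pi$, the function $\chi$ vanishes on every $B(k,\pi)$ with $0\ne k\in\Lambda^*$. On $B(0,\pi)$ we have $|\zeta|^2\le2\pi u$, so $\chi_k\ne1$ forces $|\zeta|^2\le2\pi u<1/R$. Therefore
\begin{equation}\label{caps}
\|1-\chi\|_{L^2(B(0,\pi))}\le CR^{-\frac{d+1}4}.
\end{equation}
The derivatives of $\chi_k$ of order $1\le j\le d$ vanish outside $\{0\le4\pi u\le\varrho\}$. On the support of $\chi_0$ they are bounded by $C\varrho^{-j}$. By the Leibniz rule, every partial derivative $D\chi$ of order $d$ satisfies
\begin{equation}\label{sobolev}
\|D\chi\|^2\le C+C\int_{\bR^{d-1}}\Big(|\zeta|^2+\frac1R\Big)^{1-2d}d\zeta\le CR^{2d-\frac{d+1}2}.
\end{equation}
For $d=1$ the integral means the value of the integrand at $\zeta=0$.

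Let $\varphi(x):=|\Lambda|(2\pi)^{-d}\int\chi(\xi)e^{-ix\cdot\xi}d\xi$. By the Poisson summation formula, $\sum_{x\in X}\varphi(x)e^{ix\cdot\xi}=\chi(\xi)$ on $B(0,\pi)$, since all the other translates of $\chi$ vanish there. Together with (\ref{caps}), this gives
\begin{equation}\label{reproduce}
\Big|F(0)-\sum_{x\in X}\varphi(x)F(x)\Big|=(2\pi)^{-d/2}\Big|\int(1-\chi)\hat F\,d\xi\Big|\le CR^{-\frac{d+1}4}\|F\|.
\end{equation}
The Plancherel--P\'olya inequality states that $\sum_{x\in X}|G(x)|^2\le C\|G\|^2$ for functions $G$ with spectrum in a fixed compact set. We apply it to $F$, to $\varphi$, and to the products of $\varphi$ with the monomials of degree $d$. By (\ref{sobolev}),
$$
\sum_{x\in X}|\varphi(x)|^2\le C,\qquad\sum_{x\in X,\,|x|>R}|\varphi(x)|^2\le R^{-2d}\sum_{x\in X}|x|^{2d}|\varphi(x)|^2\le CR^{-\frac{d+1}2}.
$$
It remains to split the sum in (\ref{reproduce}) at $|x|=R$ and to use the Cauchy--Schwarz inequality.
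\end{proof}

The last lemma is the standard duality between sampling inequalities and formulas.

\begin{lemma}\label{duality}
Let $\eta>0$. If $|f(t)|\le C_1(\eta\|f\|+[f]_{t,R})$ for all $f\in\cB_\delta$, then $e(c^\eta)\le\sqrt2C_1\eta$ and $|c^\eta|\le\sqrt2C_1$.
\end{lemma}

\begin{proof}
The functional $(\eta f,f|_{X_{t,R}})\mapsto f(t)$ has norm at most $\sqrt2C_1$ on a subspace of $\cB_\delta\oplus\ell^2(X_{t,R})$. By the Riesz representation theorem, $f(t)=\eta\langle f,g\rangle+\sum c_xf(x)$ for some $g$ and $c$ with $\|g\|^2+|c|^2\le2C_1^2$. Thus $e(c)^2+\eta^2|c|^2\le2C_1^2\eta^2$. Since $K(x-y)$ is the reproducing kernel of $\cB_\delta$, the left side is a quadratic function of $c$ whose minimum is attained at $c^\eta$.
\end{proof}

\begin{proofof}{Theorem \ref{upper}}
After a translation, we may take $t=0$ and let $X$ be a translate of $\Lambda$. Let $R\ge4b$. By Lemma \ref{duality}, it suffices to prove
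\begin{equation}\label{goal}
|f(0)|\le C\big(R^{-\frac{d+1}4}q(\delta)^{2R}\|f\|+[f]_R\big),\qquad f\in\cB_\delta.
\end{equation}
Put $\delta':=\delta+\frac\pi{2R}$. If $\delta'\ge\pi$, then $q(\delta)^{2R}$ is bounded below by (\ref{slack}), and (\ref{goal}) follows from Lemma \ref{critical}.

Assume $\delta'<\pi$, and let $w$ be the window of Lemma \ref{window} for $\delta'$ and $R$. Define
$$
F(x):=f(x)\,w(|x|)\cos\frac{\pi|x|}{2R},\qquad G(x):=\frac{F(x)}{1-|x|^2/R^2},\qquad H:=F\overline G.
$$
The function $\cos(\pi u/2)/(1-u^2)$ is even, entire of type $\pi/2$, and bounded on $\bR$. Hence both $F$ and $G$ belong to $\cB_\pi$. Since $\cos^2(\pi u/2)\le\frac\pi2|1-u|\le2|1-u^2|$ for $u\ge0$, we have
\begin{equation}\label{signs}
H\ge|F|^2\ \mbox{ for }|x|\le R,\qquad H\le0\ \mbox{ for }|x|>R,\qquad|H|\le2|f|^2w(|x|)^2.
\end{equation}
We evaluate $\int H\,dx$ in two ways. The ball $B(0,\pi)$ lies in the Voronoi cell of $\Lambda^*$. Parseval's identity, (\ref{signs}) and Lemma \ref{window}(ii) therefore give
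$$
\int H\,dx=|\Lambda|\sum_{x\in X}H(x)\le2|\Lambda|\,w(0)^2[f]_R^2.
$$
On the other hand, by Lemma \ref{window}(iii), we have $|F|^2-H\le3|f|^2$ on the spheres $|x|=r_j>R$. On the remaining spheres $|F|^2-H\le0$. Hence, by (\ref{spheres}),
$$
\|F\|^2-\int H\,dx=\int\big(|F|^2-H\big)d\nu\le3\int|f|^2d\nu=3\|f\|^2.
$$
Adding the two estimates, we obtain
$$
\|F\|^2\le3\|f\|^2+2|\Lambda|\,w(0)^2[f]_R^2.
$$
Now apply Lemma \ref{critical} to $F$. As $F(0)=w(0)f(0)$ and $[F]_R\le w(0)[f]_R$, we get
$$
|f(0)|\le C\Big(R^{-\frac{d+1}4}\frac{\|f\|}{w(0)}+[f]_R\Big).
$$
Finally, Lemma \ref{window}(i) and (\ref{slack}) give $1/w(0)\le2q(\delta_0)^{-2b}q(\delta')^{2R}\le Cq(\delta)^{2R}$. This proves (\ref{goal}).
\end{proofof}

\section{Proof of Theorems \ref{irregular} and \ref{twosided}}

An irregular set need not satisfy Parseval's identity, so the function $H$ can no longer be summed over it. Instead we use two multipliers, whose ratio is at most one inside the ball and large outside it.

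\vspace{2ex}
\begin{proofof}{Theorem \ref{irregular}}
The bounds in (\ref{frame}) are invariant under translation, so we take $t=0$. Let $R$ be large. Fix an integer $N\ge1$ with $9^{-N}B\le A/2$. With $\sinc r:=\sin(\pi r)/(\pi r)$, let $r_*\in(0,\frac12)$ solve $\sinc^2r_*=\frac12$, and put
$$
s(x):=1-2\sinc^2\frac{r_*|x|}{R-1}.
$$
This is a radial multiplier of type at most $\pi/(R-1)$. It satisfies $|s|\le1$, $s(0)=-1$, and $s\le0$ for $|x|\le R-1$. For $|x|\ge R$ we have $s\ge c_1/R$ with an absolute constant $c_1>0$. Let $m:=\lceil\log_2(R/c_1)\rceil$ and
$$
p_\pm(x):=\prod_{j=0}^m\big(2^{-j}\pm s(x)\big)^N.
$$
Then $|p_\pm|\le e^{2N}$ and $p_-(0)\ge1$. Moreover,
\begin{equation}\label{newman}
|p_+|\le|p_-|\ \mbox{ for }|x|\le R-1,\qquad|p_+|\ge3^N|p_-|\ \mbox{ for }|x|\ge R.
\end{equation}
The first inequality holds factor by factor. For the second, every factor of $|p_+|$ is at least the corresponding factor of $|p_-|$. In addition, some $0\le j\le m$ satisfies $2^{-j}\le s\le2^{1-j}$, and for it $s+2^{-j}\ge3(s-2^{-j})$.

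Let $\delta':=\delta+N(m+1)\pi/(R-1)$, which is less than $\pi$ for large $R$. Let $w$ be the window of Lemma \ref{window} for $\delta'$ and $R$. For $f\in\cB_\delta$, the functions $F_\pm(x):=f(x)w(|x|)p_\pm(x)$ belong to $\cB_\pi$. By (\ref{frame}), (\ref{newman}) and Lemma \ref{window}(ii),
$$
A\|F_-\|^2\le[F_-]_R^2+9^{-N}\sum_{x\in X}|F_+(x)|^2\le e^{4N}w(0)^2[f]_R^2+\frac A2\|F_+\|^2.
$$
By (\ref{spheres}), (\ref{newman}) and Lemma \ref{window}(iii),
$$
\|F_+\|^2\le\int_{|x|\le R-1}|F_-|^2d\nu+e^{4N}\int_{|x|>R-1}|f|^2d\nu\le\|F_-\|^2+e^{4N}\|f\|^2.
$$
Combining the two inequalities gives $\|F_-\|\le C(\|f\|+w(0)[f]_R)$. Since $w(0)|f(0)|\le|F_-(0)|\le C\|F_-\|$, we conclude that
$$
|f(0)|\le C\Big(\frac{\|f\|}{w(0)}+[f]_R\Big).
$$
As $R(\delta'-\delta)=O(\log R)$, Lemma \ref{window}(i) and (\ref{slack}) give $1/w(0)\le CR^\alpha q(\delta)^{2R}$ for some $\alpha$. Lemma \ref{duality} completes the proof.
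\end{proofof}

For the converse, we show that a stable formula that is very accurate on $\cB_\delta$ is still accurate on a larger band. Put
$$
\Gamma(\delta,\sigma):=\int_\delta^\sigma\sqrt{\frac{\sigma^2-s^2}{s^2-\delta^2}}\,ds,\qquad0<\delta<\sigma.
$$
The following lemma is a form of the classical two-constants theorem.

\begin{lemma}\label{propagation}
Let $\Psi$ be an entire function with $|\Psi(z)|\le Me^{R|\im z|}$ on $\bC$ and $|\Psi|\le Me^{-R\Gamma(\delta,\sigma)}$ on $[-\delta,\delta]$. Then
$$
|\Psi(r)|\le M\exp\Big(-R\int_r^\sigma\sqrt{\frac{\sigma^2-s^2}{s^2-\delta^2}}\,ds\Big),\qquad\delta\le r\le\sigma.
$$
\end{lemma}

\begin{proof}
On the upper half-plane, let $\phi(z)$ be the branch of $\sqrt{(z^2-\sigma^2)/(z^2-\delta^2)}$ that is $1+O(z^{-2})$ at infinity. Put $U(z):=\im\int_\sigma^z\phi(\zeta)d\zeta$, and extend $U$ continuously to $\bC$ by $U(\bar z)=U(z)$. Then $U-|\im z|$ is bounded. For real $r$ we have $U(r)=0$ if $|r|\ge\sigma$, $U(r)=-\int_{|r|}^\sigma|\phi|$ if $\delta\le|r|\le\sigma$, and $U(r)=-\Gamma(\delta,\sigma)$ if $|r|\le\delta$.

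On the two intervals $\delta<|r|<\sigma$ the function $\phi$ is purely imaginary. So the normal derivative of $U$ vanishes there, and $U$ is harmonic outside $S:=\{r\in\bR:|r|\le\delta\mbox{ or }|r|\ge\sigma\}$. The function $\log|\Psi/M|-RU$ is subharmonic and bounded above on $\bC\setminus S$, and is at most $0$ on $S$. By the extended maximum principle, it is at most $0$ everywhere.
\end{proof}

\begin{proofof}{Theorem \ref{twosided}}
For $\delta<\sigma<\rho$, the set $X$ is a set of stable sampling for $\cB_\sigma$. After a dilation, Theorem \ref{irregular} gives $\beta(X,\delta)\ge\gamma(\delta,\sigma)$. Letting $\sigma\to\rho$ proves the first inequality. For lattices, equality follows from Corollary \ref{exact}.

Suppose that $\beta(X,\delta)>\Gamma(\delta,\rho)$. By the continuity of $\Gamma$, (\ref{stable}) then holds with $\beta=\Gamma(\delta,\sigma)$ for some $\sigma>\rho$. For the weights in (\ref{stable}), put
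$$
\Phi(\xi):=1-\sum_{x\in X_{t,R}}c_xe^{i(x-t)\cdot\xi}.
$$
For every bandlimited $f\in L^2(\bR^d)$ we have
\begin{equation}\label{functional}
f(t)-\sum_{x\in X_{t,R}}c_xf(x)=(2\pi)^{-d/2}\int\hat f(\xi)e^{it\cdot\xi}\Phi(\xi)d\xi.
\end{equation}
Hence $\|\Phi\|_{L^2(B(0,\delta))}=(2\pi)^{d/2}e(c)\le Ce^{-\beta R}$. Here and below, $C$ is independent of $t$ and $R$. Since $X$ is separated, $1+\sum|c_x|\le CR^{d/2}$.

We first pass to the maximum norm. Let $m:=\lceil(e^2\delta+\beta)R\rceil$, and let $P$ be the Taylor polynomial of $\Phi$ at $0$ of degree $m-1$. On $B(0,\delta)$,
$$
|\Phi-P|\le CR^{d/2}\frac{(\delta R)^m}{m!}\le CR^{d/2}e^{-m}\le CR^{d/2}e^{-\beta R}.
$$
Nikolskii's inequality for polynomials on this ball gives $\max|P|\le Cm^d\|P\|_{L^2(B(0,\delta))}$. Thus $|\Phi|\le Me^{-\beta R}$ on $B(0,\delta)$, where $M:=CR^{3d/2}$ is also an upper bound for $1+\sum|c_x|$.

Fix $\rho<\sigma_2<\sigma_1<\sigma$, and apply Lemma \ref{propagation} to $\Psi(z)=\Phi(z\omega)$ for each unit vector $\omega$. It shows that $\Phi\to0$ uniformly on $B(0,\sigma_1)$ as $R\to\infty$, uniformly in $t$. By (\ref{functional}), there are numbers $\varepsilon_R\to0$ such that
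$$
|g(t)|\le C[g]_{t,R}+\varepsilon_R\|g\|,\qquad g\in\cB_{\sigma_1},\ t\in\bR^d.
$$
Choose $h\in\cB_{\sigma_1-\sigma_2}$ with $|h|\le h(0)=1$. For $f\in\cB_{\sigma_2}$, apply the last inequality to $g=f\,h(\cdot-t)$, square it, and integrate over $t$. We get
$$
\|f\|^2\le2C^2\,{\rm vol}\,B(0,R)\sum_{x\in X}|f(x)|^2+2\varepsilon_R^2\|h\|^2\|f\|^2.
$$
For large $R$ this gives the lower bound in (\ref{frame}) for $\cB_{\sigma_2}$. The upper bound holds because $X$ is separated. This contradicts $\sigma_2>\rho(X)$, and proves the second inequality.

For the third inequality we may take $\rho=1$, by homogeneity. The substitution $s^2=1-(1-\delta^2)\sin^2\theta$ gives $\Gamma(\delta,1)={\sf K}-{\sf E}$, where ${\sf K}$ and ${\sf E}$ are the complete elliptic integrals with modulus $\kappa=\sqrt{1-\delta^2}$. From the identity $\frac d{d\kappa}({\sf K}-{\sf E})=\kappa{\sf E}/(1-\kappa^2)$ and from (\ref{gamma}),
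$$
-\frac{d}{d\delta}\Gamma(\delta,1)=\frac{{\sf E}}\delta,\qquad-\frac d{d\delta}\gamma(\delta,1)=\frac1{\sin(\pi\delta/2)}.
$$
The Cauchy--Schwarz inequality gives ${\sf E}\le\frac\pi2\sqrt{(1+\delta^2)/2}\le\frac{\pi}{2\sqrt2}e^{\delta^2/2}$. Also $\sin\theta\le\theta e^{-\theta^2/6}$ on $[0,\pi]$. Hence the quotient of the two derivatives is at most
$$
\frac{\pi^2}{4\sqrt2}\exp\Big(\frac12-\frac{\pi^2}{24}\Big)<2.
$$
Both functions tend to $0$ as $\delta\to1$, so $\Gamma(\delta,1)<2\gamma(\delta,1)$.
\end{proofof}

\begin{proofof}{Corollary \ref{design}}
If $|\Lambda|=1$, then $|\Lambda^*|=(2\pi)^d$, and the sphere packing given by $\Lambda^*$ has density $(\rho(\Lambda)/\rho_d)^d$. Both $\gamma(\delta,\rho)$ and $\gamma(\delta,\rho)/\rho$ are strictly increasing in $\rho$. Since $\beta(\Lambda,\delta)=\gamma(\delta,\rho(\Lambda))$, this proves (i). For (ii), recall that $\rho(X)=\rho_d\ge\rho(X')$ and $\rho(\Lambda)\le\Delta_d^{1/d}\rho_d<\rho_d$. Theorem \ref{twosided} gives
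$$
\beta(X,\delta)\ge\gamma(\delta,\rho_d)>\frac{\rho_d}{\rho(\Lambda)}\gamma(\delta,\rho(\Lambda))\ge\Delta_d^{-1/d}\beta(\Lambda,\delta)
$$
and $\beta(X',\delta)<2\gamma(\delta,\rho_d)\le2\beta(X,\delta)$.
\end{proofof}

\section{Numerical values of the exponents}

Table \ref{Tab1} lists the stable exponent for several sampling sets of density one. The entries are evaluations of (\ref{gamma}); no reconstruction experiments are involved. The hexagonal lattice, the body-centered cubic lattice and $E_8$ are dual to the densest lattice packings in their dimensions \cite{ConwaySloane}. By Corollary \ref{design}, they are the fastest lattices there. For lattices the entries are the optimal exponents among all methods, and for quasicrystals they are lower bounds.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|l|c|c|c|}\hline
$d$&sampling set&$\rho/\pi$&$\delta=\pi/4$&$\delta=\pi/2$\\ \hline
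any&$\bZ^d$&$1$&$3.23$&$1.76$\\ \hline
2&hexagonal lattice&$(4/3)^{1/4}$&$3.63$&$2.06$\\ \hline
2&simple quasicrystal&$2/\sqrt\pi$&$\ge3.92$&$\ge2.28$\\ \hline
3&body-centered cubic lattice&$2^{1/6}$&$3.89$&$2.26$\\ \hline
3&simple quasicrystal&$(6/\pi)^{1/3}$&$\ge4.55$&$\ge2.76$\\ \hline
8&$E_8$&$\sqrt2$&$5.57$&$3.55$\\ \hline
8&simple quasicrystal&$2(24/\pi^4)^{1/8}$&$\ge7.18$&$\ge4.81$\\ \hline
\end{tabular}
\caption{The exponent $\beta(X,\delta)$ for sampling sets of density one.}\label{Tab1}
\end{table}

For comparison, on $\bZ$ the Gaussian exponent $(\pi-\delta)/2$ equals $1.18$ and $0.79$ at these two bandwidths, and the sinh-type exponent $\pi-\delta$ equals $2.36$ and $1.57$.

In summary, for ball spectra and samples taken in a ball, the optimal order of convergence is now known on every lattice. For $d\ge2$, the largest stable exponent among all separated sets of a given density is determined here up to a factor of two, and its exact value remains open.

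\end{document}
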